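# No Substitute for a Little Depth: Unconditional Limits of Width, Padding, and Chain of Thought

Claude

*Autonomous unpublished manuscript*

## Abstract

Logarithmic depth lets transformers solve graph connectivity, and width and chain of thought are believed to be far costlier ways to do so. However, this comparison rests on complexity conjectures, and it excludes only $O(\log n)$ steps of chain of thought. We prove much stronger bounds, with no conjecture, for *weighted connectivity*, where each edge weight occupies one token and has magnitude $n^{O(\log n)}$. We allow unmasked softmax or hard attention, layer-norm, and any polynomial width and padding. We assume that correctness does not depend on how arithmetic is rounded. Depth $\Theta(\log n)$ is then necessary and sufficient. At fixed depth, a transformer needs size $n^{\Omega(\log n)}$ or $n^{1-o(1)}$ steps of chain of thought. At polylogarithmic precision, the chain-of-thought bound persists up to depth $o(\log n/\sqrt{\log\log n})$. The proofs use a new graph whose parametric shortest path has $n^{\Omega(\log n)}$ breakpoints with $O(\log^2 n)$-bit weights. This bit length is optimal and improves on the $O(\log^3 n)$ of Mulmuley and Shah.

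## 1 Introduction

Merrill and Sabharwal (2025a) showed that a transformer looped $\lceil\log n\rceil$ times, with $n^3$ padding tokens, decides connectivity on $n$ vertices. They also argued that depth is the economical resource. Unless connectivity is in $\mathsf{TC}^0$, a fixed-depth model needs superpolynomial width or a superlogarithmic chain of thought (CoT).

The unconditional lower bounds we know of concern more restricted models. Chen et al. (2024) need causal masking and small width. The CoT bounds of Amiri et al. (2025) are for unique hard attention, and those of Tomlinson et al. (2026) are for an abstraction with bounded bandwidth. This leaves two questions about how far the log-depth construction can be improved:

1. **Less Depth:** Can sublogarithmic depth do the same work, given any polynomial width and padding?
2. **Short Chains:** Can a modest CoT, say $\log^2 n$ or $\sqrt n$ steps, replace the extra layers?

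On Boolean inputs these are questions of circuit complexity, because padded fixed-depth transformers capture uniform $\mathsf{TC}^0$ (Merrill and Sabharwal, 2025b). We answer both negatively for **weighted connectivity**, which asks whether two vertices are joined by a path within a given budget. The same repeated-squaring algorithm solves this problem with the same padding and number of loops.

| Resource | Connectivity (Merrill and Sabharwal; lower bounds conditional) | Weighted connectivity (this paper) |
|---|---|---|
| Depth | unbounded, and $O(\log n)$ | $\Theta(\log n)$ (Theorems 1 and 2) |
| Width or padding, at fixed depth | superpolynomial | $n^{\Omega(\log n)}$ (Corollary 3) |
| CoT steps, at fixed depth | superlogarithmic | at least $n/2^{O(\sqrt{\log n})}$ (Theorem 3) |

Our starting point is a standard that Merrill and Sabharwal set for their constructions: they should be agnostic to the numerical datatype. We turn this standard into a lower-bound method by letting an adversary choose the arithmetic.

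There are two main technical contributions. Lemma 1 shows that a small graph can square a large integer. Lemma 2 shows that, under a suitable datatype, each layer multiplies the number of oscillations of a transformer by only a polynomial factor. Lemma 2 also shows that the range of Merrill and Sabharwal's division lemma is optimal up to a polynomial.

## 2 Preliminaries: Transformers with Numerical Inputs

**Definition 1 (Weighted connectivity).** An instance of $\mathrm{WC}(n,h,b)$ is a weight matrix $W\in[0,2^b]^{n\times n}$ with zero diagonal and a budget $\theta\in[0,2^b]$. It must be accepted if some path from vertex $1$ to vertex $n$ with at most $h$ edges has weight at most $\theta$. It must be rejected if every path from $1$ to $n$ has weight at least $\theta+1$.

For $h=n$, every integer instance falls into one of the two cases. Ordinary connectivity is the case of $0/1$ weights and budget $0$.

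### 2.1 Computation Graphs

**Definition 2.** A *computation graph* has *sources*, which are affine functions of the input numbers (possibly constants), and *nodes* arranged in *stages*. First-stage nodes load sources through one-argument sums. Every other node applies a primitive to nodes of earlier stages.

- The *inexact* primitives are sums of any arity, $xy$, $x/y$, $e^x$, and $x_1/\sqrt{x_1^2+\dots+x_m^2}$. A zero denominator gives $0$.
- The *exact* primitives are ReLU, maximum, and the $0/1$ equality test.

The graph's answer is a function of the relative order of the node values.

A transformer has **size** $S$ if $S$ bounds its number of tokens (including padding), model dimension, number of heads, feedforward width, vocabulary, and depth. At depth $L$ it is a computation graph with $S^{O(1)}$ nodes and $O(L)$ stages, whose answer is the token with the largest logit.

This covers softmax and averaging-hard attention, any masking or positional encoding, and layer-norm with or without a mask. Centering and gains are separate nodes, and a regularizer $\epsilon$ is an extra coordinate $\sqrt\epsilon$. In the lower bounds, parameters may be arbitrary reals that depend on $n$ and on the layer.

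### 2.2 Numerical Datatypes and Accuracy

Let $\operatorname{clip}$ be the projection onto $[-2^p,2^p]$, for an integer $p\ge1$.

**Definition 3.** A *$p$-accurate arithmetic* replaces each inexact primitive $f$ by a function $\tilde f$ with values in $[-2^p,2^p]$ and $|\tilde f-\operatorname{clip}f|\le2^{-p}$. A transformer *solves a problem at precision $p$* if it is correct under every $p$-accurate arithmetic.

An arithmetic is deterministic, so identically computed attention scores still tie.

A **datatype of precision $p$** is a finite subset of $[-2^p,2^p]$ that contains $0,1,\pm2^p$ and comes within $2^{-p}$ of every point of that interval. Rounding each result to the nearest element, with ties going up, is a $p$-accurate arithmetic. This is the rounding rule of Merrill and Sabharwal (2025a, Definition 4). Our depth and width bounds use only arithmetics of this kind.

Ordinary softmax classifiers satisfy Definition 3 automatically. Suppose a pre-norm softmax transformer is correct in exact arithmetic, and that $2^{p_0}$ bounds $S$, the parameters, the inputs, $1/\epsilon$, and the inverse of the output margin. Compute softmax after subtracting the maximum score. Then all values are at most $2^{O(p_0)}$, and each primitive is $2^{O(p_0)}$-Lipschitz near the exact run. Hence the transformer solves the same problem at precision $O(Lp_0)$.

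## 3 Small Graphs Can Square Large Integers

If edge weights are affine in a parameter $\lambda$, the distance from source to sink is piecewise linear in $\lambda$. Carstensen (1983) showed that it can have $n^{\Omega(\log n)}$ pieces. Mulmuley and Shah (2001) achieved this with $O(\log^3n)$-bit coefficients, and Gajjar and Radhakrishnan (2019) made the graph planar with the same bit length. We obtain shorter coefficients, together with an exact formula for the distance.

**Lemma 1 (Squaring).** *Let $k\ge1$ and $q\ge2$. There is a layered directed graph with $(3^k+1)/2$ layers of edges, $O(3^kk^2q)$ vertices, and weights affine in $\lambda$, and there is a set $X$ of $q^k$ integers, pairwise more than $2$ apart, such that*
$$\operatorname{dist}(\lambda)=\sigma^2-\lambda^2\qquad\text{whenever }\lambda=x+\sigma,\quad x\in X,\quad\sigma\in[-1,1].$$
*The coefficients of the weights and the elements of $X$ are integers of $O(k\log(kq))$ bits.*

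*Proof.* We treat the position of a path within a column as a register, and build a gadget $G_j$ whose cheapest paths add the $j$th digit of $\lambda$ to it. The gadget adds the earlier digits, makes one free move, and then subtracts the earlier digits.

The mirrored recursion comes from the constructions just cited, and using a register without clearing it recalls Ben-Or and Cleve (1992). The new ingredient is the cost (2). It is balanced so that a mistake in digit $i$ gains only a polynomial multiple of that digit's place value.

**Construction.** Put $R=2k^2q$, $K=14R^2$, $B=4K$, and $\beta_j=B^{k+1-j}$. Let $X$ consist of the sums $\sum_{j=1}^k\beta_jx_j$ with $x_j\in\{0,\dots,q-1\}$. For $\lambda=x+\sigma$, define the remainders
$$\rho_j=\lambda-\sum_{i\le j}\beta_ix_i .$$
Then $\rho_0=\lambda$ and $\rho_k=\sigma$. Since $B\ge4q$, downward induction on $j$ gives
$$|\rho_j|\le\beta_j/4,\qquad|\rho_{j-1}|\le q\beta_j.\tag{1}$$

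Every column has vertices $0,\dots,R$. The gadget $G_j$ consists of the following parts in series:

- copies of $G_1,\dots,G_{j-1}$;
- one complete bipartite layer;
- copies of $G_{j-1},\dots,G_1$ with all edges reversed.

The weights in all copies are multiplied by $K$. By induction, $G_j$ has $3^{j-1}$ layers.

Write $r_0,\dots,r_{j-1},u_{j-1},\dots,u_0$ for the positions of a path at the boundaries of these parts. Thus the two copies of $G_i$ contribute a $G_i$-path from $r_{i-1}$ to $r_i$ and a $G_i$-path from $u_{i-1}$ to $u_i$. We charge the path the additional cost
$$\Phi=\sum_{i<j}\beta_i\big[(u_i^2-u_{i-1}^2)-(r_i^2-r_{i-1}^2)\big]-2\lambda(u_0-r_0)+\beta_j(u_{j-1}-r_{j-1})^2.\tag{2}$$
The last term is added to the middle edge. The rest is a sum of functions of single vertices, which we add to the edges leaving $r_i$ or entering $u_i$.

**Correctness of the gadgets.** Define
$$\gamma_j=\beta_jx_j^2-2x_j\rho_{j-1},\qquad f_j=\gamma_j+2K\sum_{i<j}f_i.$$
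For an integer $y=x_j+e$ with $e\ne0$, (1) gives
$$\beta_jy^2-2y\rho_{j-1}=\gamma_j+\beta_je^2-2e\rho_j\ge\gamma_j+\beta_j/2.\tag{3}$$
So $\gamma_j$ is the minimum of the left side over all integers $y$. In particular $\gamma_j\le0$.

We prove two claims by induction on $j$:

- **(a)** Every path through $G_j$ has weight at least $f_j$, and at least $f_j+\beta_j/2$ unless $u_0=r_0+x_j$.
- **(b)** If $r_0\le R-j^2q$, some path from $r_0$ to $r_0+x_j$ has weight exactly $f_j$.

Let $y=u_0-r_0$. Call $i<j$ *faulty* if $r_i-r_{i-1}\ne x_i$ or $u_i-u_{i-1}\ne x_i$. Before the first faulty index we have $u_i-r_i=y$, and the $i$th bracket in (2) equals $2x_iy$.

If no index is faulty, then $\Phi=\beta_jy^2-2y\rho_{j-1}$. The copies contribute at least $2K\sum_{i<j}f_i$, so (a) follows from (3).

Otherwise, let $i$ be the first faulty index. The earlier brackets and the $\lambda$ term sum to $-2y\rho_{i-1}\ge-2Rq\beta_i$. Each remaining bracket is at least $-2R^2$, and their coefficients sum to at most $2\beta_i$. Hence $\Phi\ge-6R^2\beta_i$. By induction, the fault costs at least $K\beta_i/2=7R^2\beta_i$. The total weight is therefore at least
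$$2K\sum_{i'<j}f_{i'}+R^2\beta_i\ \ge\ f_j+\beta_j/2,$$
which proves (a).

For (b), take $r_i=r_0+x_1+\dots+x_i$ and $u_i=r_i+x_j$. All these positions are at most $r_0+jq\le R-(j-1)^2q$. So (b) applies inside each copy, and $\Phi=\gamma_j$.

**The final graph.** Let $c_i=\beta_i-2K\sum_{j>i}\beta_j$, which is positive because $B=4K$. Place $G_1,\dots,G_k$ in series, multiplying the weights of $G_i$ by $c_i$. The source is vertex $0$ of the first column. Join the last column to a sink by edges of weight $0$.

By (a), every path has weight at least $\sum_ic_if_i$. By (b) this is attained, since $kq\le R-k^2q$. As $\beta_j\gamma_j=\rho_j^2-\rho_{j-1}^2$,
$$\operatorname{dist}(\lambda)=\sum_j\beta_j\Big(f_j-2K\sum_{i<j}f_i\Big)=\sum_j\beta_j\gamma_j=\sigma^2-\lambda^2 .$$

Each level of recursion multiplies coefficients by $K$ and adds $O(R^2B^k)$. The last step multiplies them by at most $B^k$. All coefficients are thus at most $B^{O(k)}$ in magnitude. ∎

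Near each $x\in X$, the distance is linear with slope $-2x$. Taking $q=2^k$ gives the following.

**Corollary 1.** *Parametric shortest paths on $n$ vertices can have $n^{\Omega(\log n)}$ pieces with integer coefficients of $O(\log^2n)$ bits.*

This bit length is optimal. With $b$-bit coefficients, the pieces have distinct integer slopes of magnitude at most $n2^b$.

## 4 Fixed Depth Transformers Can Divide Only Small Integers

Mulmuley (1999) turned parametric complexity into lower bounds for parallel machines without bit operations. Mulmuley and Shah (2001) used his method to show that shortest paths need logarithmic time in that model, and Pellissier and Seiller (2018) added division and roots to it. Telgarsky (2016) counted oscillations in a similar way for neural networks. Two obstacles keep these arguments from giving the same bounds for transformers:

1. They track algebraic degree. Softmax is not algebraic, and even a sum of $S$ quotients can multiply the degree by $S$. Degree counting then allows $S^{\Theta(L^2)}$ oscillations and yields only depth $\Omega(\sqrt{\log n})$.
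2. They assume exact arithmetic. Rounding into a known datatype is itself a bit operation.

We overcome both by choosing the datatype, so that its rounding errors bring the degree back down after every stage.

**Lemma 2 (Oscillation).** *Consider a computation graph with $M\ge2$ nodes and $H$ stages whose sources are polynomials of degree at most $2$ in $\lambda$. Any bounded interval can be partitioned into $(Mp)^{O(H)}$ intervals, each labeled with an answer, with the following property. For every $\lambda$, there is a datatype of precision $p$ under which the graph outputs the label of the interval containing $\lambda$.*

The proof is in Appendix B. The datatypes it builds can be encoded with $O(p+\log M)$ bits per number.

The division lemma of Merrill and Sabharwal (2025a, Lemma 1) computes quotients and remainders at fixed depth, for integers no larger than the token position. An integer $a$ is supplied as $\langle a,1,-a,-1\rangle$, which is affine in $a$. Since $a\bmod2$ changes $A$ times on $\{0,\dots,A\}$, Lemma 2 bounds any extension of that result.

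**Corollary 2 (Division).** *A transformer of depth $L$ and size $S$ that computes $a\bmod2$ for all integers $0\le a\le A$ at precision $p$ satisfies $A\le(Sp)^{O(L)}$.*

At fixed depth and polynomial size and precision, the dividend can therefore be at most polynomial in the context length.

## 5 Weighted Connectivity Takes Log Depth

Sanford et al. (2024) derive logarithmic depth bounds for connectivity from a conjecture about massively parallel computation. With weights, no conjecture is needed.

**Theorem 1 (Depth Lower Bound).** *There are constants $c,C>0$ such that the following holds for all large $n$, all $2\le h\le n$, and all $b\ge C\log n$. A transformer of depth $L$ and size $S$ that solves $\mathrm{WC}(n,h,b)$ at precision $p$ satisfies*
$$L\log(Sp)\ \ge\ c\min\{b,\ \log h\cdot\log n\}.$$
*It suffices that the transformer be correct on integer instances under all datatypes of precision $p$.*

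*Proof.* Apply Lemma 1 with
$$q=\lfloor\sqrt n\rfloor,\qquad k=\max\big\{1,\ \lfloor c'\min\{\log h,\ b/\log n\}\rfloor\big\},$$
where $c'>0$ is a small constant. The graph has $\ell\le h$ layers and at most $n$ vertices. Add isolated vertices to reach $n$, and name the source $1$ and the sink $n$.

Choose an integer $A=2^{O(k\log n)}$ that exceeds $\lambda^2$ and the magnitude of every weight whenever $\lambda$ is within $1$ of $X$. Add $A$ to every edge, give every non-edge weight $\ell A+1$, and set $\theta=\ell A-\lambda^2$. For such $\lambda$, all these numbers lie in $[0,2^b]$, provided $c'$ is small and $C$ is large.

A path that uses a non-edge has weight at least $\theta+1$. At $\lambda=x+\sigma$, the cheapest other path has weight $\theta+\sigma^2$. So for each $x\in X$, the instance at $\lambda=x$ must be accepted and the instance at $\lambda=x+1$ must be rejected.

All inputs have degree at most $2$ in $\lambda$. The partition in Lemma 2 must cut each of the $q^k$ disjoint intervals $[x,x+1]$. Hence $q^k\le(Sp)^{O(L)}$. ∎

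For the matching upper bound, we adapt the construction of Merrill and Sabharwal (2025a, Theorem 2) to the $(\min,+)$ semiring and make it tolerate rounding. The proof is in Appendix C.

**Theorem 2 (Depth Upper Bound).** *There is a fixed block of two layers with averaging-hard attention that, looped $\lceil\log h\rceil$ times with $n^3$ padding tokens, solves $\mathrm{WC}(n,h,b)$ at precision $O(b+\log n)$. Only the embeddings depend on $n$ and $b$.*

**Fixed Depth and Bounded Inputs.** Suppose size and precision are polynomial and $\log^2n\le b\le n^{O(1)}$. Then the optimal depth is $\Theta(\log h)$ for every $h$. In other words, $L$ layers handle paths of $2^{\Theta(L)}$ edges and no more, so the exponential relation between depth and problem size found by Merrill and Sabharwal is the true one here. Theorem 1 also excludes fixed depth for $h=n$ as soon as $b=\omega(\log n)$, just beyond the log-precision regime.

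## 6 Neither Width nor Chain of Thought Replaces Depth

**Shallow Transformers Need Quasipolynomial Size.** Rearranging Theorem 1 gives a quantitative counterpart to the width theorem of Merrill and Sabharwal (2025a, Theorem 3).

**Corollary 3 (Width Scaling).** *For large $n$ and $b\ge\log^2n$, a depth-$L$ transformer that solves $\mathrm{WC}(n,n,b)$ at precision $p$ has $Sp\ge n^{c\log n/L}$.*

**Shallow Transformers Need Nearly Linear Chains of Thought.** A transformer with $T$ CoT steps greedily appends at most $T$ tokens before it answers. We allow it to recompute all activations at each step. The chain may depend on the arithmetic, as long as the final answer is right.

The CoT theorem of Merrill and Sabharwal (2025a, Theorem 4) enumerates all chains inside one polynomial-size circuit, which is why it stops at $O(\log n)$ steps. We instead place many squaring graphs in series and count connected components, as in Ben-Or (1983). The number of components required is exponential in the number of copies, and this outweighs the number of chains.

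**Theorem 3 (CoT Scaling).** *There is a constant $C$ such that the following holds for $b\ge C\log^2n$. If a transformer of depth $L$ and size $S$ solves $\mathrm{WC}(n,n,b)$ at precision $p$ with $T$ CoT steps, then*
$$T\ge\Big\lfloor n\cdot2^{-C\sqrt\Delta}\Big\rfloor,\qquad\text{where }\Delta=L\log(Sp)+L^2\log(p\log S).$$

The proof is in Appendix D. The theorem gives $T\ge n^{1-o(1)}$ in each of these regimes:

- fixed depth, with size and precision $n^{o(\log n)}$;
- depth $o(\sqrt{\log n})$, with polynomial size and precision;
- depth $o(\log n/\sqrt{\log\log n})$, with polynomial size and polylogarithmic precision.

For $b=\Theta(\log^2n)$, Theorem 2 has polynomial size and polylogarithmic precision and uses no CoT. Thus lowering its depth by slightly more than a factor of $\sqrt{\log\log n}$ raises the number of steps required from zero to almost $n$.

## 7 Conclusion

For weighted connectivity, the log-depth construction is optimal up to a constant factor among polynomial-size transformers that tolerate rounding. At fixed depth, polynomial width, polynomial padding, and $n^{0.99}$ CoT steps are insufficient even in combination. It remains open whether the factor $\sqrt{\log\log n}$ can be removed from the depth range of Theorem 3.

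## Limitations

Our bounds concern numbers embedded affinely in single tokens. They do not apply to weights written digit by digit, to unweighted connectivity, or to regular languages, where comparable bounds would separate $\mathsf{TC}^0$ from larger classes. Nor do they apply to transformers that exploit the rounding of one known datatype.

Theorem 3 assumes more than Theorem 1: it uses real-valued weights and the full strength of Definition 3. Theorem 2 receives its coordinates through positional embeddings, so it is less uniform than the construction it adapts.

## A Building Blocks

### A.1 Approximating the Primitives

A function is *piecewise polynomial of degree $J$ with $Q$ tests* if there are $Q$ polynomials of degree at most $J$ such that, on each of their sign patterns, the function equals a polynomial of degree at most $J$. Signs take values in $\{-,0,+\}$.

**Lemma 3.** *Let $P\ge p+\log M$, and let $f$ be a primitive of arity at most $M$. There is a piecewise polynomial $\hat f$ of degree $O(P)$, with $(MP)^{O(1)}$ tests and values in $[-2^p,2^p]$, such that*
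$$|\hat f-\operatorname{clip}f|\le2^{-P-1}$$
*whenever each argument is $0$ or has magnitude in $[2^{-P},2^p]$. For sums, products, and exact primitives, $\hat f=\operatorname{clip}f$ everywhere.*

*Proof.* Sums, products, and exact primitives are already piecewise polynomial.

Division and normalization have the forms $u/v$ and $u/\sqrt v$, where $u$ and $v$ have degree at most $2$. On the stated domain, $|u|\le2^P$, and $|v|$ is $0$ or lies in $[2^{-2P},2^{3P}]$. Test $v$ against $0$ and against $\pm2^j$ for $|j|\le3P$. On a dyadic interval with midpoint $a$, write $v=a(1+\xi)$, so that $|\xi|\le1/3$. The series for $(1+\xi)^{-1}$ and $(1+\xi)^{-1/2}$ have coefficients bounded by $1$, and the prefactor is $2^{O(P)}$. So $O(P)$ terms suffice.

For $e^x$, use $0$ when $x<-2P$, use $2^p$ when $x>p$, and use a Taylor polynomial of degree $O(P)$ in between.

Finally, clip the result. This adds two tests for each polynomial used and does not increase the error. ∎

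### A.2 Building a Datatype Around a Run

Fix an input to a computation graph, and number its nodes $1,\dots,M$ stage by stage. Put
$$P=p+2M+3,\qquad\eta_t=4^t2^{-P},\qquad C_0=\{0,1,\pm2^p\}.$$
We assign values $y_1,\dots,y_M$ in order. Let $z_t$ be the clipped exact result of node $t$ on the values already assigned, and let $g_t$ be any number within $\eta_0$ of $z_t$. Apply the following **rule**:

- If $g_t$ is farther than $\eta_t$ from $C_{t-1}$, set $y_t=g_t$ and $C_t=C_{t-1}\cup\{g_t\}$.
- Otherwise, let $y_t$ be the element of $C_{t-1}$ nearest to $z_t$, with ties going up, and set $C_t=C_{t-1}$.

Because $C_0$ contains $0$ and $\pm2^p$, each $y_t$ is $0$ or has magnitude in $[2^{-P},2^p]$.

**Lemma 4.** *There is a datatype of precision $p$, with at most $2^{2p+1}+M+1$ elements, under which every node $t$ takes the value $y_t$.*

*Proof.* Let $\mathbb D$ consist of $C_M$ and all multiples of $2^{-p}$ in $[-2^p,2^p]$ that are farther than $\eta_{M+1}=2^{-p-1}$ from $C_M$. Every point of the range is within $2^{-p}$ of $\mathbb D$.

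First, $y_t$ is the rounding of $z_t$ into $C_t$. In the second case of the rule this holds by definition. In the first case, $|y_t-z_t|\le\eta_0$, while all other elements of $C_t$ are farther than $\eta_t-\eta_0\ge3\eta_0$ from $z_t$.

In both cases $|y_t-z_t|\le2\eta_t$. Each element of $\mathbb D\setminus C_t$ is farther than $\eta_{t+1}=4\eta_t$ from $y_t$, and hence farther than $2\eta_t$ from $z_t$. So $y_t$ is also the rounding of $z_t$ into $\mathbb D$.

Clipping does not affect rounding, since $\pm2^p\in\mathbb D$. For an exact primitive, $z_t\in C_{t-1}$, so $y_t=z_t$. Induction on $t$ completes the proof. ∎

## B Oscillation Proof

*Proof of Lemma 2.* For every $\lambda$, we choose numbers $g_t(\lambda)$ and apply the rule of Appendix A.2. We maintain a partition into intervals, with single points allowed. On each interval, all values assigned so far are polynomials in $\lambda$ of degree at most $2P$.

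To *cut by* a function means to make its zeros separate parts of the partition. A function that vanishes identically causes no cuts.

Fix one interval and consider the next stage. We show that splitting the interval into $(MP)^{O(1)}$ parts restores the invariant.

**Step 1: approximate.** For a node $t$ of this stage, substitute its arguments into the tests of Lemma 3 and cut by the results. On each part, $\hat f$ becomes a polynomial $g$ in $\lambda$ of degree at most $E=O(P^2)$, with $|g|\le2^p$ and $|g-z_t|\le2^{-P-1}$.

**Step 2: reset the degree.** We re-expand in Taylor polynomials, an idea from Yomdin (1987). Markov's inequality states that a polynomial of degree at most $E$ on an interval of length $w$ satisfies $\sup|g'|\le(2E^2/w)\sup|g|$.

Split each part of length $w>0$ into $2E^2$ equal intervals. On each, let $g_t$ be the Taylor polynomial of $g$ of degree $2P$ at the midpoint. Iterating Markov's inequality on the part bounds the remainder by
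$$2^p\Big(\frac{2E^2}{w}\Big)^{2P+1}\Big(\frac{w}{4E^2}\Big)^{2P+1}\le2^{-P-1}.$$
On a single point, let $g_t$ be the value of $g$. In both cases $|g_t-z_t|\le\eta_0$.

Take the common refinement over all nodes of the stage. The numbers of cut points add, so there are still $(MP)^{O(1)}$ parts.

**Step 3: make the rule constant.** On one part, call the following polynomials *candidates*: the constants in $C_0$, the values from earlier stages, and the $g_t$ of this stage. For all candidates $c_1,c_2$ and all nodes $t$ of the stage, cut by $c_1-c_2$ and by $g_t-c_1\pm\eta_t$.

We also cut so that the unclipped exact result of node $t$ compares in a constant way with $c=(c_1+c_2)/2$. This takes $O(P)$ cut points in each case:

- If the result is a polynomial, cut by its difference with $c$. After Step 1, this includes the exact primitives.
- For $u/v$, cut by $v$, $c$, and $u-cv$.
- For $u/\sqrt v$, cut by $v$, $u$, $c$, and $u^2-c^2v$.
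- For $e^u$, cut by $1-ce^{-u}$. Its derivative is $(cu'-c')e^{-u}$. So it is constant or, by Rolle's theorem, has $O(P)$ zeros.

These comparisons determine which case of the rule applies and which element of $C_{t-1}$ is nearest to $z_t$. By induction over the nodes of the stage, each $y_t$ equals one fixed candidate throughout each resulting part. This restores the invariant.

After $H$ stages, cut by all differences of node values. There are now $(MP)^{O(H)}=(Mp)^{O(H)}$ intervals. On each, the order of the values is constant, and so is the answer. Lemma 4 supplies a datatype for each $\lambda$. ∎

## C Weighted Connectivity Construction

*Proof of Theorem 2.* **Embedding.** Each token has labels $(i,k,j)\in\{1,\dots,n\}^3$. The edge token carrying $W_{ij}$ has labels $(i,1,j)$. There is one padding token for each triple. The last token carries $\theta$ and has labels $(1,1,n)$.

Let $e(i)=(\cos(i/n),\sin(i/n))$. For $i\ne i'$, we have $e(i)\cdot e(i')\le1-1/(3n^2)$. The residual stream holds $e(i),e(k),e(j)$, a one-hot token type, and four scalar cells $x,y,v,z$.

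Put $\alpha=c_04^{-b}n^{-2}$ for a small constant $c_0$, and $\delta=4\alpha2^b$. Initially $x=\alpha W_{ij}$ at edge tokens, $z=\alpha(\theta+\frac12)$ at the last token, and all other cells are $0$.

Choose $p=O(b+\log n)$ with $2^{-p}\le\delta^2/n^4$. Then nothing is clipped. Rounding contributes $O(\delta^2)$ to any head output, and $O(\delta^2)$ in total to the drift of the labels, the types, and $z$.

While the cells have magnitude at most $\delta$, the residual stream has norm $2+O(\delta^2)$. Normalization with gain $2$ therefore reads every coordinate with error $O(\delta^2)$. The constant $1$ is available as the sum of the type coordinates.

**Repeated layers.** Attention is unmasked, and primes refer to the key token. In the first layer, one head uses the score
$$e(i)\cdot e(i')+e(k)\cdot e(j')+\mathbb 1[\text{key is an edge token}]$$
to retrieve $x$ from the token carrying $W_{ik}$. A second head does the same for $W_{kj}$. Their sum is added to $y$.

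In the second layer, a head uses the score
$$e(i)\cdot e(i')+e(j)\cdot e(j')+\mathbb 1[\text{key is a padding token}]-y'$$
with value $y'$, and adds its output to $v$. Since $\delta$ is small compared with $1/n^2$, every maximizer is a padding token with labels $(i,\cdot,j)$. Its $y'$ is within $O(\delta^2)$ of the minimum over those tokens, and so is the average over maximizers.

The feedforward sublayer then adds $(v-x,-y,-v)$ to $(x,y,v)$, using $a=\mathrm{ReLU}(a)-\mathrm{ReLU}(-a)$. This overwrites $x$ and resets $y$ and $v$ to $O(\delta^2)$.

**Correctness.** After $r\ge1$ loops, cell $x$ at a token with labels $(i,\cdot,j)$ approximates $\alpha$ times the least weight of a path from $i$ to $j$ with at most $2^r$ edges. The error satisfies $E_{r+1}\le2E_r+O(\delta^2)$, starting from $O(\delta^2)$ at the edge tokens. It therefore stays at most $O(n\delta^2)$, which is below $\alpha/4$ for small $c_0$.

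The least weights are at most $2^b$, so all cells remain bounded by $\delta$. The last token accepts exactly when $z>x$, which is correct in both cases of Definition 1. ∎

## D Chain of Thought Proof

We use the following consequence of the bound of Basu et al. (2005).

**Fact.** *For $Q\ge1$ real polynomials of degree at most $D\ge1$ in $d$ variables, the subsets of $\mathbb R^d$ realizing their sign patterns have at most $(10QD)^d$ connected components in total.*

*Proof of Theorem 3.* Apply Lemma 1 with $k=\lceil C_1\sqrt\Delta\rceil$ and $q=2^k$, where $C_1$ is a large constant. The graph has at most $2^{C_2k}$ vertices for an absolute constant $C_2\ge1$, and $|X|=2^{k^2}$.

Let $d=\lfloor n/2^{C_2k}\rfloor$. It suffices to show $T\ge d$. Suppose instead that $T<d$. Then $d\ge1$, so $k\le\log n$, and also $T<n\le S$.

**The instances.** Place $d$ copies of the graph in series, with separate parameters $\lambda=(\lambda_1,\dots,\lambda_d)$, and add isolated vertices to reach $n$. Let $\ell$ be the total number of layers. As in Theorem 1, add a large enough $A=2^{O(k^2)}$ to every edge, give non-edges weight $\ell A+1$, and set $\theta=\ell A-\|\lambda\|^2$.

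Let $\lambda=x+\sigma$ with $x\in X^d$ and $\|\sigma\|\le1$. All numbers then lie in $[0,2^b]$, and the cheapest path avoiding non-edges has weight $\theta+\|\sigma\|^2$. So each $x\in X^d$ must be accepted, and the entire unit sphere around it must be rejected.

Fix any $p$-accurate arithmetic, and let $\mathcal A\subseteq\mathbb R^d$ be the set of all $\lambda$ accepted within $T$ steps. The component of $\mathcal A$ containing $x$ lies inside the unit ball around $x$. These balls are disjoint, so
$$\mathcal A\text{ has at least }2^{k^2d}\text{ connected components.}\tag{4}$$

**The arithmetic.** For a fixed chain $\tau$, run the forward passes on all prefixes of $\tau$ side by side. This is one computation graph with at most $M=S^{O(1)}$ nodes and $H=O(L)$ stages. The order of its logits determines whether the transformer generates $\tau$ and then accepts.

Put $P=p+1+\lceil\log M\rceil$. Implement each inexact primitive by $\hat f$ from Lemma 3, and replace any result of magnitude below $2^{-P}$ by $0$. On arguments for which Lemma 3 gives no guarantee, use $\operatorname{clip}f$.

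This arithmetic is $p$-accurate and does not depend on $\tau$. By induction, every node value is $0$ or has magnitude in $[2^{-P},2^p]$, so the exceptional arguments never occur. Each node is thus a piecewise polynomial function of its arguments, of degree $J=O(P)$. Including comparisons between logits, the graph has $Q=(Sp)^{O(1)}$ tests.

**Counting components.** We count stage by stage, following Bartlett et al. (1998). Once the signs of all tests in the earlier stages are fixed, the tests of the next stage are fixed polynomials in $\lambda$ of degree at most $D=2J^H$. By the Fact, they have at most $(10QD)^d$ sign patterns. Treating the logit comparisons as one more stage, there are at most $(10QD)^{d(H+1)}$ complete patterns.

The inputs that produce a given complete pattern are exactly those satisfying one sign condition on at most $Q$ fixed polynomials of degree at most $D$. By the Fact again, they form at most $(10QD)^d$ components.

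The set $\mathcal A$ is a union of such sets, over at most $(S+1)^T$ chains. Since $T<d$, its number of components is at most
$$(S+1)^T(10QD)^{d(H+2)}=2^{O(d\Delta)},$$
where the implied constant does not depend on $C_1$. As $k^2\ge C_1^2\Delta$, this contradicts (4) once $C_1$ is large enough. Hence $T\ge d$. ∎
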